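\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz-cd}

\newcommand{\define}[1]{\textbf{#1}}
\newcommand{\cp}{\mathbin{;}}
\newcommand{\alens}{\mathsf{Lens}}
\newcommand{\wbalens}{\mathsf{WBLens}}
\newcommand{\wbslens}{\mathsf{WBSLens}}
\newcommand{\dlens}{\mathsf{DLens}}
\newcommand{\lrn}{\mathsf{Learn}}
\newcommand{\wblrn}{\mathsf{WBLearn}}
\newcommand{\cat}[1]{\mathcal{#1}}
\newcommand{\val}[1]{\langle #1\rangle}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[definition]{Example}

\title{Amalgamating Learners and Symmetric Lenses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learners model supervised learning algorithms, and well-behaved symmetric lenses model the synchronisation of two systems. Each forms a symmetric monoidal category whose arrows can be presented as spans of asymmetric lenses, and the two categories overlap in the well-behaved learners. We determine the symmetric monoidal category that they freely generate. This pushout is again a category of spans, with an explicit composition, and both categories embed in it faithfully. Its composition is not by pullback, and no composition by pullback could serve. In every category of spans that contains learners and well-behaved symmetric lenses, a composite with codomain $C$ may need on the order of $|C|$ times as many states as the pullback has. Our composition attains this bound.
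\end{abstract}

\section{Introduction}

This paper asks what happens when a \emph{learner} is connected to a \emph{symmetric lens}. Fong and Johnson \cite{FJ19} showed that a learner, in the sense of \cite{FST19}, is a span of asymmetric lenses. Its left leg is as well-behaved as possible, being constant complement, while its right leg need obey no laws. A well-behaved symmetric lens \cite{HPW11,JR14} is also a span, with both legs obeying PutGet and GetPut. Neither class contains the other. So suppose that we build a system from components of both kinds, and agree only that each kind composes as it always has. What is the resulting system, and when are two such systems equal?

Fong and Johnson give a pullback formula that extends both compositions, and state that it defines a category. It does compose learners correctly, but on mixed composites it is not associative (Example~\ref{eg-assoc}). One might then expect the answer to be a free construction, with irreducible alternating strings of learners and lenses as its arrows.

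Our main result is that the answer is concrete. The pushout of the two symmetric monoidal categories over the well-behaved learners is a category $\dlens$ of spans, which we call \emph{deferred lenses}. In a composite of deferred lenses, a request that cannot be met exactly leaves the components out of step, and the repair waits until the state is next used. Every arrow is a composite of just three generators, and two composites are equal precisely when they have the same observable behaviour. The same category is also the pushout of lawless asymmetric lenses and well-behaved symmetric lenses over well-behaved asymmetric lenses.

The out-of-step states cannot be avoided. Our second result concerns an arbitrary associative composition of spans that extends the two given ones, with no uniformity or monoidal structure assumed. It shows that some composites then need far more states than the pullback contains, and that deferred composition is optimal in the worst case up to a constant factor.

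Universal properties are known for optics \cite{Ril18} and for a quotient of a category of learners \cite{Ril25}. Learners have also been described as parametrised lenses \cite{CGG22} and generalised to asymmetric delta lenses with amendment \cite{Dis20}. None of these works composes learners with arbitrary well-behaved symmetric lenses, and we know of no earlier computation of either pushout. The plan of our proof is to write each arrow as a lawful one with an auxiliary input, and then to show that this \emph{dilation} is essentially unique. That plan is taken from Huot and Staton's characterisation of quantum channels \cite{HS19}; see also \cite{HT12}. The work here lies in the uniqueness.

\subsubsection*{Terminology and notation}
All sets, including heads of spans and parameter sets, are nonempty. This is needed for faithfulness, since a learner out of the empty set has an empty span whether or not it has parameters. We write $2=\mathbb Z/2$, and the base point of a pointed set is always called $0$. Arrows of our categories are composed from left to right, written $\cp$, and the name of an object also denotes its identity. Ordinary functions are applied on the left, usually without brackets. We suppress associativity and unit isomorphisms. Symmetric monoidal functors are strong.

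\subsubsection*{Outline}
Section~\ref{sec-prelim} recalls lenses and learners. Section~\ref{sec-deferred} constructs $\dlens$ and the embeddings into it. Section~\ref{sec-dilations} introduces dilations, which we use in Section~\ref{sec-main} to prove the universal property. Section~\ref{sec-size} proves the lower bound, and Section~\ref{sec-discussion} discusses consequences and open questions.

\section{Lenses and Learners}\label{sec-prelim}

\begin{definition}
A \define{lens} $A\to B$ consists of a \define{Get} $g\colon A\to B$ and a \define{Put} $p_b\colon A\to A$ for each $b\in B$. It is \define{well-behaved} if it obeys \define{PutGet}, $gp_ba=b$, and \define{GetPut}, $p_{ga}a=a$. The composite of $(p,g)$ and $(p',g')$ has Get $g'g$, and its Put of $c$ sends $a$ to $p_{b}a$, where $b=p'_cga$.
\end{definition}

Lenses form a symmetric monoidal category $\alens$ under cartesian product, and the well-behaved ones form a subcategory $\wbalens$ \cite{FG07,FJ19}. A bijection $\sigma$ is a well-behaved lens, with $p_ba=\sigma^{-1}b$. Call a Put \define{trivial} if the value being put is the current Get. When we define a lens by giving only its non-trivial Puts, the trivial ones are understood to do nothing.

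Two lawless lenses will be used often. For a pointed set $X$, the lens $\iota_X\colon 1\to X$ has Get $0$. The lens $\tau\colon 2\to 1$ has Put constantly $1$. Note that $\iota_X\otimes\iota_{X'}=\iota_{X\times X'}$, and that $\iota_2\cp\tau$ is the identity of $1$.

\begin{definition}
A \define{span} $Z\colon A\to B$ is a pair of lenses
\[
A\xleftarrow{\ (q,h)\ }S\xrightarrow{\ (p,g)\ }B,
\]
its left and right \define{legs}. The set $S$ is its \define{head}, and elements of $S$ are \define{states}. A \define{homomorphism} of spans $A\to B$ is a function between their heads that commutes with $h$, $g$, every $q_a$ and every $p_b$. The relation $\equiv$ is the equivalence relation generated by surjective homomorphisms.
\end{definition}

This is the equivalence used in \cite{FJ19,JR17}. We use the letters $h,q,g,p$ for all spans, since the argument shows which span is meant. A lens is regarded as a span with identity left leg.

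The \define{behaviour} $\beta s$ of a state is the function sending each finite word $w$ in the symbols $q_a,p_b$ to $(hws,gws)$. The next lemma is the usual minimisation of automata; compare \cite{ACG16}.

\begin{lemma}\label{lem-min}
The behaviours of the states of $Z$ are the head of a span $\min Z$, which depends only on that set of behaviours, and $\beta\colon Z\to\min Z$ is a surjective homomorphism. Two spans are equivalent if and only if they have the same set of behaviours.
\end{lemma}
\begin{proof}
The Gets of a behaviour are its value at the empty word. The Puts are $(q_ax)(w)=x(wq_a)$ and $(p_bx)(w)=x(wp_b)$. These definitions make $\beta$ a homomorphism. The last statement follows because homomorphisms preserve behaviours.
\end{proof}

Any equational law obeyed by $Z$ is obeyed by $\min Z$. So equivalent spans that obey some laws are connected through a span that also obeys them.

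\begin{definition}[\cite{FJ19}]\label{def-pullback}
Let $Z\colon A\to B$ and $Z'\colon B\to C$ have well-behaved left legs. Their \define{pullback composite} $Z*Z'$ has head $\{(s,t)\mid gs=ht\}$, Gets $hs$ and $gt$, and Puts
\[
q_a(s,t)=(q_as,\ q_{gq_as}t),\qquad
p_c(s,t)=(s',\ q_{gs'}p_ct)\quad\text{where } s'=p_{hp_ct}s.
\]
\end{definition}

If the right leg of $Z$ obeys PutGet, the last component is simply $p_ct$. Call a span \define{well-behaved} if both legs are. The $\equiv$-classes of well-behaved spans, composed by $*$ and with componentwise product, form the symmetric monoidal category $\wbslens$ of \define{well-behaved symmetric lenses}. Exchanging the legs gives an operation $V\mapsto V^\dagger$ on $\wbslens$, which preserves products and reverses composition. A well-behaved span with legs $W$ and $Y$ is the composite $W^\dagger\cp Y$.

\begin{definition}[\cite{FST19,FJ19}]
A \define{learner} $(P,I,U,r)\colon A\to B$ consists of a set $P$ and functions $I\colon P\times A\to B$, $U\colon B\times P\times A\to P$ and $r\colon B\times P\times A\to A$. Its composite with $(P',I',U',r')\colon B\to C$ has parameter set $P\times P'$. At $(m,m')$ and $a$, with $b=I(m,a)$, it has implementation $I'(m',b)$. Given $c$, with $b'=r'(c,m',b)$, it has update $(U(b',m,a),U'(c,m',b))$ and request $r(b',m,a)$.
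\end{definition}

Learners are identified along surjections of parameter sets that commute with $I$, $U$ and $r$. They then form a symmetric monoidal category $\lrn$, containing lenses as the learners with $P=1$. The \define{span of a learner} has head $P\times A$ and
\[
h(m,a)=a,\quad q_{a'}(m,a)=(m,a'),\quad g(m,a)=I(m,a),\quad p_b(m,a)=(U(b,m,a),r(b,m,a)).
\]
A learner is \define{well-behaved} if its span is. These are the I-UR and UR-I laws of \cite{FJ19}, and the classes of such learners form a subcategory $\wblrn$. An example is the \define{memory} $M_P\colon1\to P$, which has $I(m)=m$ and $U(m',m)=m'$. Every learner factors in $\lrn$ as
\begin{equation}\label{eq-learner}
(M_P\otimes A)\cp Y,
\end{equation}
where the lens $Y$ is the right leg of its span.

\begin{example}\label{eg-assoc}
The pullback composite is not associative. Let $Y\colon2\to2$ be the lens with identity Get and Put constantly $1$. Let $W\colon\{0,0',1\}\to2$ be the well-behaved lens with $h0=h0'=0$ and $h1=1$, whose non-trivial Puts are $q_10=q_10'=1$ and $q_01=0'$. In $(\iota_2*Y)*W^\dagger$, a right Put of $0$ takes the state of $W^\dagger$ to $q_00=0$. In $\iota_2*(Y*W^\dagger)$ it takes that state to $q_0q_10=0'$. The right Get displays this state, so the two spans are inequivalent.
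\end{example}

\section{Deferred Lenses}\label{sec-deferred}

In Example~\ref{eg-assoc} the inner composite repairs its inconsistency immediately, using a value that the outer composite then overrules. The lens $W$ remembers the detour. We therefore postpone the repair.

\begin{definition}
The \define{refresh} of a state $s$ is $es=q_{hs}s$, and $s$ is \define{settled} if $es=s$. A span is \define{deferred} if
\[
hq_as=a,\qquad q_aq_as=q_as,\qquad ges=gs,\qquad p_bes=p_bs.
\]
The \define{core} of a deferred span consists of the settled states and the states $p_bs$.
\end{definition}

The first two laws are PutGet and PutTwice (see \cite{Nak19}) for the left leg. They imply that the settled states are exactly those of the form $q_as$. So the core is closed under both Puts, and is itself a deferred span. By the last law, the core consists of the settled states and their images under the $p_b$.

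A span has a well-behaved left leg exactly when it is deferred and all its states are settled. We call such a span \define{settled}. Lenses, spans of learners and well-behaved spans are all settled.

A \define{cover} is a homomorphism of deferred spans whose image contains every settled state.

\begin{lemma}\label{lem-approx}
For deferred spans $D,D'\colon A\to B$ the following are equivalent.
\begin{enumerate}
\item[(i)] Their cores are related by $\equiv$.
\item[(ii)] They are connected by a zigzag of covers.
\item[(iii)] Their settled states have the same set of behaviours.
\end{enumerate}
\end{lemma}
\begin{proof}
The inclusion of the core and the map $\beta$ are covers, so (i) implies (ii). A cover commutes with $e$ and so maps the settled states onto the settled states, giving (iii). The behaviours of the settled states determine those of the core, so (iii) implies (i) by Lemma~\ref{lem-min}.
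\end{proof}

We write $D\approx D'$ when these conditions hold, and call an $\approx$-class a \define{deferred lens}. Taking cores identifies deferred lenses with certain $\equiv$-classes of spans whose left leg obeys PutGet. They are therefore symmetric lenses in the sense of \cite{FJ19}.

\begin{definition}\label{def-deferred}
Let $D\colon A\to B$ and $D'\colon B\to C$ be deferred spans with heads $S$ and $T$. Their \define{deferred composite} $D\cdot D'$ has head $S\times T$ and
\begin{align*}
h(s,t)&=hs, & q_a(s,t)&=(q_as,\ q_{gq_as}t),\\
g(s,t)&=gq_{gs}t, & p_c(s,t)&=(p_{ht'}s,\ t')\quad\text{where } t'=p_cq_{gs}t.
\end{align*}
\end{definition}

\begin{proposition}
Deferred lenses, with this composition and componentwise product, are the arrows of a symmetric monoidal category $\dlens$.
\end{proposition}
\begin{proof}
In $D\cdot D'$ we have $e(s,t)=(es,q_{gs}t)$. The first two laws follow from the same laws in the factors. The last two follow from $ges=gs$, $p_bes=p_bs$ and PutTwice for $D'$. A pair is settled exactly when $s$ and $t$ are settled and $gs=ht$. Hence a product of covers is a cover, and composition respects $\approx$.

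For associativity, take a triple of states $(s,t,u)$ and put $\bar t=q_{gs}t$ and $\bar u=q_{g\bar t}u$. Both bracketings have left Get $hs$, right Get $g\bar u$, and Puts
\begin{align*}
q_a(s,t,u)&=(s_1,t_1,q_{gt_1}u), && s_1=q_as,\quad t_1=q_{gs_1}t,\\
p_d(s,t,u)&=(p_{ht_2}s,t_2,u_2), && u_2=p_d\bar u,\quad t_2=p_{hu_2}\bar t.
\end{align*}
The only simplifications needed are $q_{gs_1}t_1=t_1$ in the left bracketing and $q_{g\bar t}\bar u=\bar u$ in the right one. Both are instances of PutTwice.

For identities, $s\mapsto(hs,s)$ is a cover $D\to A\cdot D$, and $(s,b)\mapsto s$ is a cover $D\cdot B\to D$. The same covers show that composing with a bijection just relabels a foot. Componentwise product preserves deferred spans and covers, and satisfies interchange up to reordering of states. The usual bijections therefore make $\dlens$ symmetric monoidal.
\end{proof}

\begin{proposition}\label{prop-embed}
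Passing to spans gives faithful, identity-on-objects, symmetric monoidal functors $\wbslens\to\dlens$ and $\lrn\to\dlens$.
\end{proposition}
\begin{proof}
A settled span is its own core, so on settled spans $\approx$ coincides with $\equiv$. Suppose $Z,Z'$ are settled and the right leg of $Z$ obeys PutGet. The settled states of $Z\cdot Z'$ form the pullback. They are closed under both Puts, and on them Definition~\ref{def-deferred} reduces to Definition~\ref{def-pullback}. So
\begin{equation}\label{eq-agree}
Z\cdot Z'\approx Z*Z',
\end{equation}
which gives the first functor.

A surjection $f$ of learners gives a surjective homomorphism $f\times A$ of their spans. Identities and products are clearly preserved. In the deferred composite of the spans of two learners, every operation on a state $((m,a),(m',b))$ ignores $b$. Forgetting $b$ is a surjective homomorphism onto the span of the composite learner.

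For faithfulness, let $Z$ be the span of $(P,I,U,r)$ and put $\phi(m)=(\beta(m,a))_{a\in A}$. The image of $\phi$ is $\bar P=\{(q_ax)_{a\in A}\mid x\in\min Z\}$. Make $\bar P$ a learner by
\[
\bar I(\gamma,a)=g\gamma_a,\qquad \bar U(b,\gamma,a)=(q_{a'}p_b\gamma_a)_{a'\in A},\qquad \bar r(b,\gamma,a)=hp_b\gamma_a .
\]
Then $\phi\colon P\to\bar P$ is a surjection of learners, and its target depends only on $\min Z$. So learners with equivalent spans are equivalent.
\end{proof}

\section{Dilations}\label{sec-dilations}

By a \define{model} we mean a symmetric monoidal category $\cat C$ with symmetric monoidal functors $F\colon\alens\to\cat C$ and $G\colon\wbslens\to\cat C$ that agree, as monoidal functors, on $\wbalens$. By Proposition~\ref{prop-embed}, $\dlens$ is a model.

We may assume that $F$ and $G$ are strict and the identity on objects. Indeed, replace $\cat C$ by the category whose objects are sets and whose hom-sets are $\cat C(FA,FB)$, with the product transported along the coherence isomorphisms shared by $F$ and $G$. We then omit $F$ and $G$ from the notation. Through to the end of Section~\ref{sec-main}, equations between composites are in an arbitrary model unless we say otherwise.

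We first show that $\iota$ and $\tau$ account for every failure of the lens laws.

\begin{lemma}\label{lem-lens}
Every lens $Y\colon S\to B$ factors in $\alens$ as $(\iota_X\otimes S)\cp\hat Y\cp(\tau\otimes B)$, where $X=\{0\}\sqcup(2\times B)$ and $\hat Y\colon X\times S\to2\times B$ is well-behaved.
\end{lemma}
\begin{proof}
Let the Get of $\hat Y$ send $(0,s)$ to $(0,gs)$, and send $(x,s)$ to $x$ when $x\in2\times B$. Let a non-trivial Put of $(\epsilon,b)$ send $(x,s)$ to $((\epsilon,b),p_bs)$. This is well-behaved. The composite has Get $g$. A Put of $b$ reaches $\hat Y$ as a Put of $(1,b)$ at $(0,s)$. That Put is non-trivial, so the composite returns $p_bs$.
\end{proof}

A settled span $Z\colon A\to B$ with legs $W$ and $Y$ has a \define{value} $\val Z=W^\dagger\cp Y$ in every model. Values preserve products. The value of a lens, or of a well-behaved span, is that lens or span. Let $\hat Z$ be the well-behaved span with legs $X\otimes W$ and $\hat Y$. Lemma~\ref{lem-lens} and interchange give
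\begin{equation}\label{eq-hat}
\val Z=(\iota_X\otimes A)\cp\hat Z\cp(\tau\otimes B).
\end{equation}

\begin{lemma}\label{lem-values}
Let $Z$ be a settled span.
\begin{enumerate}
\item[(a)] For a lens $Y'$, the arrow $\val Z\cp Y'$ is the value of the span obtained by composing the right leg of $Z$ with $Y'$.
\item[(b)] For a well-behaved span $V$, we have $V\cp\val Z=\val{V*Z}$.
\item[(c)] If $Z'$ is settled and $Z\equiv Z'$, then $\val Z=\val{Z'}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is functoriality of $F$. For (b), we have $V\cp W^\dagger=\val{V*W^\dagger}$ by functoriality of $G$. Composing the right leg of $V*W^\dagger$ with $Y$ gives $V*Z$, so (a) applies. For (c), by Lemma~\ref{lem-min} it suffices to treat a surjective homomorphism $f\colon Z\to Z'$. Then $X\times f$ is a surjective homomorphism $\hat Z\to\hat Z'$. So $\hat Z=\hat Z'$ in $\wbslens$, and \eqref{eq-hat} applies.
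\end{proof}

\begin{definition}
A \define{dilation} from $A$ to $B$ is a pointed set $X$ together with a settled span $Z\colon X\times A\to B$. We write its left Get as $s\mapsto(\kappa s,hs)$ and call $\kappa s$ the \define{flag} of $s$. In a model, put
\[
[Z]=(\iota_X\otimes A)\cp\val Z .
\]
The \define{compression} $Z^\flat\colon A\to B$ has the same head as $Z$ and left Get $h$. With $es=q_{(0,hs)}s$, its other operations are
\[
q^\flat_a=q_{(0,a)},\qquad g^\flat=ge,\qquad p_b^\flat=p_be .
\]
\end{definition}

The compression is a deferred span, and its settled states are those with flag $0$. There is also a construction in the other direction.

\begin{definition}
Let $D\colon A\to B$ be a deferred span with head $S$. Its \define{canonical dilation} $D^\sharp\colon2\times A\to B$ has head
\[
\{(\epsilon,s)\in2\times S\mid \epsilon=1\text{ or $s$ is settled}\}.
\]
Its left Get is $(\epsilon,hs)$, and a non-trivial left Put of $(\epsilon',a)$ gives $(\epsilon',q_as)$. Its right Get is $gs$, and every right Put of $b$ gives $(1,p_bs)$. In a model, put $H(D)=[D^\sharp]$.
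\end{definition}

\begin{lemma}\label{lem-sharp}
Let $D,D'$ be deferred spans and $Z$ a dilation.
\begin{enumerate}
\item[(a)] The map $(\epsilon,s)\mapsto s$ is a surjective homomorphism $D^{\sharp\flat}\to D$.
\item[(b)] In the model $\dlens$ we have $[Z]=Z^\flat$, and hence $H(D)=D$.
\item[(c)] In every model, $D\equiv D'$ implies $H(D)=H(D')$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $q_{(0,a)}(\epsilon,s)=(0,q_as)$ even when this Put is trivial, because then $s$ is settled and $a=hs$. The right leg is preserved because $ge=g$ and $p_be=p_b$ in $D$.

(b) By \eqref{eq-agree}, $\val Z=Z$ in $\dlens$. Definition~\ref{def-deferred} shows that $s\mapsto(hs,s)$ is a cover $Z^\flat\to(\iota_X\otimes A)\cdot Z$.

(c) It suffices to treat a surjective homomorphism $f\colon D\to D'$. This maps settled states onto settled states, so $2\times f$ restricts to a surjective homomorphism $D^\sharp\to D'^\sharp$. Apply Lemma~\ref{lem-values}(c).
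\end{proof}

By (b), every deferred lens is a lens, followed by the converse of a well-behaved lens, followed by a lens.

\section{The Main Result}\label{sec-main}

\begin{theorem}\label{thm-main}
Both of the following squares are pushouts of symmetric monoidal categories.
\[
\begin{tikzcd}
\wbalens\ar[r]\ar[d]&\alens\ar[d]\\
\wbslens\ar[r]&\dlens
\end{tikzcd}
\qquad\qquad
\begin{tikzcd}
\wblrn\ar[r]\ar[d]&\lrn\ar[d]\\
\wbslens\ar[r]&\dlens
\end{tikzcd}
\]
That is, symmetric monoidal functors out of the upper right and lower left corners that agree on the upper left corner extend to a unique symmetric monoidal functor out of $\dlens$.
\end{theorem}

The extension has to be $D\mapsto H(D)$. The difficulty is that a dilation $Z$ contains much information that is invisible in the core of $Z^\flat$, and we must show that no model can see it either. There are three kinds of such information, and we remove them in turn.

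\begin{center}
\begin{tabular}{l|l}
\textbf{Information in a dilation} & \textbf{Removed by}\\\hline
The right leg at states with nonzero flag & Lemma~\ref{lem-flag}\\
The values of nonzero flags, and left Puts of them & Lemma~\ref{lem-normal}\\
States outside the core & Lemma~\ref{lem-core}
\end{tabular}
\end{center}

\begin{lemma}\label{lem-flag}
Suppose dilations $Z,Z'$ have the same head and left leg, and their right Gets and right Puts agree at all states with flag $0$. Then $[Z]=[Z']$.
\end{lemma}
\begin{proof}
Let $W\colon S\to X\times A$ be the left leg, and let $Y,Y'$ be the right legs. Put $N=(\iota_X\otimes A)\cp W^\dagger$. Define $\chi\colon X\to2$ by $\chi0=0$ and $\chi x=1$ otherwise, and consider the involutions
\[
\sigma(y,x)=(y+\chi x,x)\ \text{ of }2\times X,\qquad
\sigma_S(y,s)=(y+\chi\kappa s,s)\ \text{ of }2\times S.
\]
In $\wbalens$ we have $(2\otimes W)\cp(\sigma\otimes A)=\sigma_S\cp(2\otimes W)$. Indeed, both sides have Get $(y+\chi\kappa s,\kappa s,hs)$. By PutGet for $W$, on both sides a Put of $(y',x,a)$ gives $(y'+\chi x,q_{(x,a)}s)$. Taking converses,
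\[
(\sigma\otimes A)\cp(2\otimes W^\dagger)=(2\otimes W^\dagger)\cp\sigma_S .
\]
In $\alens$ we have $(\iota_2\otimes\iota_X)\cp\sigma=\iota_2\otimes\iota_X$, because $\sigma$ fixes the base point. By interchange, $N\cp(\iota_2\otimes S)=(\iota_2\otimes\iota_X\otimes A)\cp(2\otimes W^\dagger)$. Combining the last three equations gives
\begin{equation}\label{eq-copy}
N\cp(\iota_2\otimes S)=N\cp(\iota_2\otimes S)\cp\sigma_S .
\end{equation}
Let $K\colon2\times S\to B$ be the lens that acts as $Y$ on $\{0\}\times S$ and as $Y'$ on $\{1\}\times S$, never changing the first coordinate. Then $(\iota_2\otimes S)\cp K=Y$. The lens $(\iota_2\otimes S)\cp\sigma_S\cp K$ acts as $Y$ at states with flag $0$ and as $Y'$ at the others, so by hypothesis it is $Y'$. Composing \eqref{eq-copy} with $K$ gives $N\cp Y=N\cp Y'$.
\end{proof}

\begin{lemma}\label{lem-normal}
Every dilation $Z$ satisfies $[Z]=H(Z^\flat)$.
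\end{lemma}
\begin{proof}
The span $\tau\otimes Z$ is a dilation with flag set $2\times X$, and $[\tau\otimes Z]=(\iota_2\cp\tau)\otimes[Z]=[Z]$. Projection is a surjective homomorphism $(\tau\otimes Z)^\flat\to Z^\flat$. By Lemma~\ref{lem-sharp}(c) we may replace $Z$ by $\tau\otimes Z$. So assume that every right Put of $Z$ produces a state with nonzero flag.

Define a well-behaved span $E\colon2\times A\to X\times A$ with head
\[
\{(\epsilon,x,a)\in2\times X\times A\mid\epsilon=1\text{ or }x=0\}.
\]
Its Gets are $(\epsilon,a)$ and $(x,a)$. A non-trivial left Put of $(\epsilon',a')$ gives $(\epsilon',0,a')$, and a non-trivial right Put of $(x',a')$ gives $(1,x',a')$.

We claim that $E$, as a dilation with flag set $2$, has $[E]=\iota_X\otimes A$. By Lemma~\ref{lem-flag} we may change its right leg so that the right Get and right Puts at $(\epsilon,x,a)$ are those at $(0,0,a)$. After this change, forgetting $x$ is a surjective homomorphism onto a lens $Y\colon2\times A\to X\times A$. The Get of $Y$ is $(\epsilon,a)\mapsto(0,a)$, and its Put of $(x',a')$ always has second coordinate $a'$. By Lemma~\ref{lem-values}(c), $[E]=(\iota_2\otimes A)\cp Y=\iota_X\otimes A$, as claimed. Lemma~\ref{lem-values}(b) now gives
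\[
[Z]=(\iota_2\otimes A)\cp E\cp\val Z=[E*Z].
\]

It remains to compare $E*Z$ with $Z^{\flat\sharp}$. Each has as its head the pairs $(\epsilon,s)$ with $\epsilon=1$ or $\kappa s=0$, and each has left Get $(\epsilon,hs)$. In each, a trivial left Put does nothing, and a non-trivial left Put of $(\epsilon',a)$ gives $(\epsilon',q_{(0,a)}s)$. At a state $(0,s)$, each has right Get $gs$. Since $\kappa s=0$ and $\kappa p_bs\neq0$, a right Put of $b$ at $(0,s)$ reaches $E$ as a non-trivial Put. It therefore gives $(1,p_bs)$, as it does in $Z^{\flat\sharp}$. By Lemma~\ref{lem-flag}, $[E*Z]=[Z^{\flat\sharp}]$.
\end{proof}

States outside the core can have behaviours that no state of the core has, so they cannot be removed by a surjective homomorphism. Instead we add every possible such state.

\begin{lemma}\label{lem-core}
If $D\approx D'$, then $H(D)=H(D')$.
\end{lemma}
\begin{proof}
Let $D\colon A\to B$ have head $S$. Let $\Gamma$ be the set of functions $\gamma\colon A\to S$ such that each $\gamma a$ is settled and $h\gamma a=a$. Define $\pi\colon S\to A\times\Gamma$ by $\pi s=(hs,\ a\mapsto q_as)$. Define a span $D^+$ with head $A\times\Gamma$ by
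\[
h(a,\gamma)=a,\qquad q_{a'}(a,\gamma)=\pi\gamma a',\qquad g(a,\gamma)=g\gamma a,\qquad p_b(a,\gamma)=\pi p_b\gamma a .
\]
The laws $ge=g$ and $p_be=p_b$ make $\pi$ a homomorphism $D\to D^+$. Since $e(a,\gamma)=\pi\gamma a$ and $\gamma a$ is settled, $D^+$ is deferred. Its definition refers only to the core of $D$.

We will prove that $H(D)=H(D^+)$. Applying this also to the core shows that $H$ takes the same value on $D$ and on its core, and the lemma then follows from Lemma~\ref{lem-sharp}(c).

Let $R$ be the head of $D^\sharp$. Define a settled span $Z\colon2\times2\times A\to B$ with head $2\times\Gamma\times R$ as follows. The left Get of $(y,\gamma,u)$ is $y$ together with the left Get of $u$. The right leg is that of $D^\sharp$, acting on $u$ alone. The left Put is
\[
q_{(y',\epsilon,a)}(y,\gamma,u)=
\begin{cases}
(y,\gamma,q_{(\epsilon,a)}u)&\text{if }y'=y,\\
(y',\gamma,(\epsilon,\gamma a))&\text{if }y'\ne y.
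\end{cases}
\]
We compose $Z$ with two different well-behaved spans on its first input.

The first is the memory $M=M_2$. In $(M\otimes2\otimes A)*Z$ the coordinate $y$ never changes. Projection to $R$ is thus a surjective homomorphism onto $D^\sharp$, and Lemma~\ref{lem-values} gives
\begin{equation}\label{eq-memory}
(M\otimes2\otimes A)\cp\val Z=\val{D^\sharp}.
\end{equation}

For the second, let $\oplus\colon2\times2\to2$ be the well-behaved lens with Get $(m,\delta)\mapsto m+\delta$ and Put $p_y(m,\delta)=(y+\delta,\delta)$. Put $V=(M\otimes2)\cp\oplus$, an arrow $2\to2$ of $\wbslens$. It has states $(m,\delta)$, left Get $\delta$ and right Get $m+\delta$, and its left Put changes only $\delta$. Since $(2\otimes\iota_2)\cp\oplus$ is the identity lens, interchange gives
\begin{equation}\label{eq-toggle}
\iota_2\cp V=M\cp(2\otimes\iota_2)\cp\oplus=M .
\end{equation}
The states of $(V\otimes2\otimes A)*Z$ may be written $(\delta,y,\gamma,u)$. A left Put of $(\delta',\epsilon,a)$ reaches $Z$ as a Put of $(y+\delta+\delta',\epsilon,a)$, so it changes $y$ exactly when it changes $\delta$. A right Put changes neither. Hence $(\delta,y,\gamma,u)\mapsto(\delta,\gamma,u)$ is a surjective homomorphism onto $Z$, and
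\begin{equation}\label{eq-absorb}
(V\otimes2\otimes A)\cp\val Z=\val Z .
\end{equation}

Equations \eqref{eq-memory}--\eqref{eq-absorb} give $\val{D^\sharp}=(\iota_2\otimes2\otimes A)\cp\val Z$. Regarding $Z$ as a dilation with flag set $2\times2$, and using Lemma~\ref{lem-normal}, we obtain
\[
H(D)=[Z]=H(Z^\flat).
\]

Finally, define $f\colon Z^\flat\to D^+$ by
\[
f(0,\gamma,(\epsilon,s))=\pi s,\qquad f(1,\gamma,(\epsilon,s))=(hs,\gamma).
\]
This is surjective because $h\colon S\to A$ is. The states with $y=0$ are closed under the Puts of $Z^\flat$. On them $f$ is a homomorphism, by Lemma~\ref{lem-sharp}(a) and because $\pi$ is one. At a state with $y=1$, the map $f$ preserves $h$. It also preserves $q_a$, since that Put gives $(0,\gamma,(0,\gamma a))$, which $f$ sends to $\pi\gamma a$. So $f$ commutes with $e$. In both spans $g$ and $p_b$ factor through $e$, and refreshed states have $y=0$, so $f$ preserves these operations too. Lemma~\ref{lem-sharp}(c) gives $H(Z^\flat)=H(D^+)$.
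\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Consider the first square. A \emph{word} is a composable string of lenses and well-behaved symmetric lenses, and it has a composite in every model. We claim that for each word $w$ there is a dilation $Z_w$, independent of the model, such that this composite is $[Z_w]$.

For the empty word take an identity span with flag set $1$. Suppose that $Z$, with flag set $X$, serves for $w\colon A\to B$. We can append a lens by Lemma~\ref{lem-values}(a). To append a well-behaved span $V\colon B\to C$, apply \eqref{eq-hat} to $Z$, writing $X'$ for the pointed set that occurs there. Interchange gives
\[
[Z]\cp V=(\iota_{X'\times X}\otimes A)\cp\big(\hat Z*(2\otimes V)\big)\cp(\tau\otimes C).
\]
This has the required form by Lemma~\ref{lem-values}(a), which proves the claim.

Now fix a model $\cat C$. By Lemma~\ref{lem-core}, $H$ is well defined on the arrows of $\dlens$. Let $w$ be a word whose composite in $\dlens$ is $D$. Then $D\approx Z_w^\flat$ by Lemma~\ref{lem-sharp}(b). So, by Lemmas~\ref{lem-core} and~\ref{lem-normal},
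\[
H(D)=H(Z_w^\flat)=[Z_w],
\]
which is the composite of $w$ in $\cat C$. By Lemma~\ref{lem-sharp}(b), every arrow of $\dlens$ is the composite of a word. It follows that $H$ is a functor, that it extends $F$ and $G$, and that it is the only such functor. It preserves products because the product of two words is again given by a word, $(w\otimes1)\cp(1\otimes w')$. It preserves the structural isomorphisms because they lie in $\wbalens$.

For the second square, let $F\colon\lrn\to\cat C$ and $G\colon\wbslens\to\cat C$ agree on $\wblrn$. The first square gives a unique $H$ extending $G$ and the restriction of $F$ to lenses. By \eqref{eq-learner}, every learner is a well-behaved learner followed by a lens. Since $H$ agrees with $F$ on both factors, it extends $F$.
\end{proof}

\section{The Size of a Composite}\label{sec-size}

Let $Z\colon A\to B$ and $Z'\colon B\to C$ be finite settled spans, and let $T$ be the pullback of their inner Gets. The settled states of $Z\cdot Z'$ form $T$, so its core has at most
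\[
(1+|C|)\,|T|
\]
states. We now show that no other composition rule avoids the factor $|C|$.

By an \define{amalgam of spans} we mean a category $\cat A$ with the following properties. Its objects are sets, and its arrows $A\to B$ are some of the $\equiv$-classes of spans $A\to B$. These include the spans of learners and the well-behaved spans. Two learners compose as in $\lrn$, and two well-behaved spans compose as in $\wbslens$. Nothing is assumed about the laws obeyed by other arrows, or about how other composites are chosen. Represented by cores, $\dlens$ is an example.

\begin{theorem}\label{thm-size}
Let $\cat A$ be an amalgam of spans and let $k$ be sufficiently large. There are a lens $Y\colon A\to B$ and a finite well-behaved span $Z\colon B\to C$, with $|A|=|C|=k$ and $|T|=k^2$, such that every span representing $Y\cp Z$ in $\cat A$ has more than $|C|\,|T|/7$ states.

In particular, no choice of Gets and Puts on the pullback gives an associative composition that extends those of $\lrn$ and $\wbslens$.
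\end{theorem}

The proof is a counting argument. Since $\cat A$ is arbitrary, we first need some mixed composites that associativity alone determines. Call a span \define{undoable} if $q_{ht}q_bt=t$ for all states $t$ and all $b$.

\begin{lemma}\label{lem-forced}
Let $L\colon1\to B$ be a learner with $U(I(m),m)=m$ for every parameter $m$. Let $Z\colon B\to C$ be an undoable well-behaved span. Then $L\cp Z$ is the same in every amalgam of spans.
\end{lemma}
\begin{proof}
Let $P$ be the parameter set of $L$. Define a well-behaved learner $V\colon2\to B$ with parameter set $P\times B$. At the parameter $(m,b)$ it outputs $I(m)$ on input $0$, and $b$ on input $1$. A non-trivial Put of $b'$ updates the parameter to $(U(b',m),b')$ and requests $1$. By the hypothesis on $L$, projection to $P$ is a surjection of learners from $\iota_2\cp V$ to $L$. So $L\cp Z=\iota_2\cp(V*Z)$ in any amalgam.

The spans $V$ and $Z$ are undoable, and hence so is $V*Z$. Its left foot is $2$, so $q_0$ and $q_1$ are mutually inverse bijections between the two fibres $S_0,S_1$ of its left Get. The bijection $(s,\epsilon)\mapsto q_\epsilon s$ from $S_0\times2$ to its head therefore exhibits $V*Z$ as the span of a learner with parameter set $S_0$. Thus $\iota_2\cp(V*Z)$ is a composite of two learners, and does not depend on the amalgam.
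\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-size}]
Let $K=\mathbb Z/k$, and take $A=C=K$ and $B=K\sqcup K^2$. Let the lens $Y\colon K\to B$ have the inclusion as its Get, and let every non-trivial Put send $a$ to $a+1$.

Choose a permutation $\rho_{(a,i),a'}$ of $K$ for each $a,i,a'\in K$ with $a\neq a'$. Let $\rho_{a',(a,i)}$ be its inverse, and let $\rho_{b,b'}$ be the identity for all other $b,b'\in B$. There are $(k!)^{k^2(k-1)}$ such choices $\rho$. Define $Z_\rho\colon B\to K$ with head $B\times K$, the projections as Gets, and left Put
\[
q_{b'}(b,i)=(b',\rho_{b,b'}i).
\]
A non-trivial right Put of $c$ sends $(b,i)$ to $((b,i),c)$ if $b\in K$, and to $(b,c)$ if $b\in K^2$. This span is well-behaved and undoable, and its pullback with $Y$ has $k^2$ elements.

We claim that the arrows $Y\cp Z_\rho$ of $\cat A$ are all different. Fix $a\ne a'$ in $K$. Let $J\colon1\to K$ be the learner with parameter set $\{a,a'\}$ that outputs its parameter, and whose non-trivial Puts set the parameter to $a'$. The learner $L=J\cp Y\colon 1\to B$ has the same description, so Lemma~\ref{lem-forced} applies to it. Hence $J\cp(Y\cp Z_\rho)$, computed in $\cat A$, is the deferred lens $L\cdot Z_\rho$.

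The settled states of $L\cdot Z_\rho$ are the pairs $(m,(m,i))$ with $m\in\{a,a'\}$ and $i\in K$. Such a state has right Get $i$. A right Put of $c\neq i$ takes it to $(a',((m,i),c))$, whose right Get is $\rho_{(m,i),a'}c$. The permutation $\rho_{(a',i),a'}$ is the identity. So, for each $i$, the set of settled behaviours determines the set consisting of the restrictions to $K\setminus\{i\}$ of the identity and of $\rho_{(a,i),a'}$. This determines $\rho_{(a,i),a'}$. By Lemma~\ref{lem-approx}, as $a$ and $a'$ vary we recover $\rho$ from $Y\cp Z_\rho$, proving the claim.

There are $k^{2n}n^{2kn}$ spans $K\to K$ with a given head of size $n$. So at most $N(k^2N^{2k})^N$ classes have a representative with at most $N$ states. For $N=\lfloor k^3/7\rfloor$, the logarithm of this number is $(\frac67+o(1))k^4\log k$. The logarithm of the number of choices of $\rho$ is $(1-o(1))k^4\log k$. For large $k$, some $Y\cp Z_\rho$ therefore has no representative with at most $k^3/7$ states.
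\end{proof}

\section{Discussion}\label{sec-discussion}

We record what the theorems say about the pullback rule and about mixed systems in general, and then mention some related constructions.

\subsection{Eager and deferred repair}

For settled spans, $Z*Z'$ consists of the settled states of $Z\cdot Z'$, with each right Put followed at once by a refresh. This eager rule is correct whenever any settled span could be. Indeed, suppose that $Z\cdot Z'$ is $\approx$-equivalent to a settled span. Then $\beta e=\beta$ on its core, so $\beta$ is a surjective homomorphism from $Z*Z'$ onto the minimisation of that core. By Proposition~\ref{prop-embed}, this applies to any two learners, in agreement with the calculation in \cite{FJ19}.

Theorem~\ref{thm-main} also settles which equations between mixed systems are forced. Two diagrams of learners and well-behaved symmetric lenses are equal in every symmetric monoidal category receiving compatible functors from $\lrn$ and $\wbslens$ exactly when their deferred composites have the same settled behaviours. For finite data this can be decided by minimising an automaton.

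One consequence concerns systems with no input. In a deferred span $1\to B$ the only left Put is $e$, and the four laws give $\beta e=\beta$. Its minimisation is therefore the span of a learner. So a diagram $1\to B$ equals a single learner in every such category, however many symmetric lenses it contains.

\subsection{Links with amendments and tags}

Lenses with amendment \cite{DKL18,Dis20} respond to a failure of PutGet by returning a correction along with the update. A deferred lens instead stores the unmet request until the next refresh. Flags that record a Put, as $\tau$ does, are familiar examples in the study of lens laws, and Wilson's tagged lenses \cite{Wil26} organise such examples among the lenses obeying PutGet. Lemma~\ref{lem-lens} adds that one such flag, together with a constant input, produces every lens from a well-behaved one.

Two questions remain open. First, our proof of Theorem~\ref{thm-main} uses the monoidal product throughout, and we have not computed the pushout of the underlying categories. Second, Definition~\ref{def-deferred} uses only products and so makes sense for smooth maps, but our dilations test whether a Put is trivial. We do not know whether the universal property has a smooth analogue.

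\section{Conclusion}

We have shown that learners and well-behaved symmetric lenses freely generate an explicit symmetric monoidal category of spans, in which both embed faithfully. Its composition postpones the repair of an unmet request, and so keeps some states that lie outside the pullback. In the worst case, every associative composition of spans that extends the two given ones needs as many states as this, up to a constant factor.

\end{document}
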